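# Stochastic Composite Mirror Descent: The Exact Set of High-Probability Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei and Tang proved that stochastic composite mirror descent (SCMD) has error $O(T^{-1/2}\log^{\beta/2}T\,\log^{3/2}(T/\delta))$ with probability $1-\delta$ for any $\beta>1$, without bounded subgradients or a bounded domain. We determine, up to absolute constants, all error bounds that this algorithm can guarantee with predetermined step sizes. Under the same assumptions, we replace $\log^{3/2}(T/\delta)$ by $\log^{1/2}(1/\delta)$, simultaneously for all $T$. We then prove a matching converse for *every* step size sequence and *every* way of computing an output from the observed losses and subgradients. It shows that $\beta>1$ is necessary, and that the logarithmic costs of time and confidence multiply. Adding a stabilizing term to the update removes the cost of time. For strongly convex objectives, we obtain the rate $O(\log(1/\delta)/T)$ with step sizes independent of $T$.

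## 1 Introduction

Stochastic gradient descent (SGD) is popular because each iteration is cheap and a model is available whenever the run is stopped. Stochastic composite mirror descent (SCMD) keeps these features while allowing a non-Euclidean geometry and a regularizer that is not linearized [3]. A guarantee suited to this use should hold for a single run, on an unbounded domain, and without knowledge of the number of iterations.

Lei and Tang [11] gave such a guarantee for losses whose subgradients are controlled by their values. Their main convex result (Theorem 4 and Corollary 5 there) is the rate quoted in the abstract. It leaves three questions. Firstly, is the factor $\log^{3/2}(T/\delta)$ needed? Later work avoids it under uniformly sub-Gaussian noise [13] or smoothness [5], and neither is assumed in [11]. Secondly, can another step size sequence or averaging scheme remove the factor $\log^{\beta/2}T$? Lower bounds for the last iterate [6, 9] do not decide this, since averaging removes their logarithm on bounded domains. Thirdly, do the costs of time and confidence add or multiply?

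We answer all three by a single criterion. For Lipschitz losses with constant of order $G$ and initial distance of order $R$, SCMD can guarantee errors $\varepsilon_T$ with confidence $1-\delta$ if and only if, up to a constant factor,
$$\sum_{T\ge\log(1/\delta)}\frac1{(T\varepsilon_T)^2}\le\frac1{R^2G^2\log(1/\delta)}.$$
For the full class of losses in [11], one further condition appears. This characterization is Theorem 7, our main result.

Two ideas drive the analysis. For the upper bounds, we estimate only the lower tail of the progress made in one step. This tail is governed by the subgradients at the minimizer, even when those at the iterate are large. For the converse, we let noise carry the iterates into a nearly flat region, where the oracle reveals nothing about one coordinate of the minimizer. Transience of a three-dimensional random walk keeps them there for arbitrary step sizes.

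Section 2 describes the algorithm and Section 3 gives the upper bounds. Section 4 contains the characterization. Sections 5 and 6 discuss earlier work and conclude. All proofs are in the Supplementary Material.

## 2 Stochastic Composite Mirror Descent

Let $\mathcal W$ be a finite-dimensional normed space or a separable Hilbert space, with dual norm $\|\cdot\|_*$. We minimize
$$\phi(w)=F(w)+r(w),\qquad F(w)=\mathbb E_z[f(w,z)],$$
where $f(\cdot,z)$ and $r$ are non-negative, continuous and convex. We fix a minimizer $w^*$ and write $\Delta(w)=\phi(w)-\phi(w^*)$.

The mirror map $\Psi$ is Fréchet differentiable, and its Bregman distance satisfies
$$D_\Psi(w,v):=\Psi(w)-\Psi(v)-\langle w-v,\nabla\Psi(v)\rangle\ge\tfrac12\|w-v\|^2 .$$
Any other strong convexity modulus reduces to this one by rescaling the norm. A problem includes a measurable choice of subgradients $f'(w,z)$.

Given independent examples $z_t$, deterministic step sizes $\eta_t>0$ and $w_1=0$, consider
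$$w_{t+1}=\arg\min_w\ \eta_t\big[\langle w-w_t,f'(w_t,z_t)\rangle+r(w)\big]+D_\Psi(w,w_t)+\gamma_tD_\Psi(w,0).\tag{2.1}$$
SCMD is the case $\gamma_t=0$, which we use everywhere except in Theorem 5. Put
$$\tau_T=\sum_{t\le T}\eta_t,\qquad S_T=\sum_{t\le T}\eta_t^2,\qquad \bar w_T=\frac1{\tau_T}\sum_{t\le T}\eta_tw_t .$$
Throughout, $\delta\in(0,1/4]$ and $L=\log(1/\delta)>1$.

## 3 Convergence Rates

We work under the two assumptions of [11].

**Assumption 1.** There are $A,B\ge0$ such that all subgradients satisfy
$$\|f'(w,z)\|_*^2\le Af(w,z)+B,\qquad\|r'(w)\|_*^2\le Ar(w)+B .$$

**Assumption 2.** There are $\sigma_F,\sigma_r\ge0$ such that $F(w)-F(v)-\langle w-v,F'(v)\rangle\ge\sigma_FD_\Psi(w,v)$ for all $w,v$ and all subgradients, and likewise for $r$ with $\sigma_r$.

Assumption 1 covers the hinge, logistic and squared losses with bounded inputs. Assumption 2 is just convexity when $\sigma:=\sigma_F+\sigma_r=0$.

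Let $M=\sup_z f(w^*,z)+r(w^*)$. We assume $M<\infty$, which follows from the condition $\sup_zf(0,z)<\infty$ of [11] by Lemma A.3 there. Fix $G,R>0$ with
$$AM+2B\le G^2,\qquad D_\Psi(w^*,0)\le R^2.\tag{3.1}$$
Thus $G$ bounds the subgradients at $w^*$, but need not bound them elsewhere. Define
$$D_t=D_\Psi(w^*,w_t),\qquad Z_t=\langle w_t-w^*,f'(w_t,z_t)\rangle+r(w_t)-r(w^*),\qquad\mu_t=\mathbb E_{z_t}[Z_t].$$
Assumption 2 gives $\mu_t\ge\Delta(w_t)+\sigma_FD_t\ge0$.

The first lemma is the one-step inequality of [11], adapted to (2.1). The second is the only probabilistic input to our upper bounds.

**Lemma 1.** *For $\gamma_t\ge0$,*
$$(1+\gamma_t+\sigma_r\eta_t)D_{t+1}\le D_t+\gamma_tD_1-\eta_t(1-A\eta_t)Z_t+G^2\eta_t^2 .$$

**Lemma 2.** *Fix positive numbers $\lambda,p_1,p_2,\ldots$ With probability at least $1-\delta$, every $n$ such that $8\lambda Ap_tD_t\le1$ for all $t\le n$ satisfies*
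$$\sum_{t\le n}p_t\Big(\frac{\mu_t}2-Z_t\Big)\le8\lambda G^2\sum_{t\le n}p_t^2D_t+\frac L\lambda .$$

### 3.1 Convex Objectives

**Theorem 3.** *Let the step sizes be non-increasing with $A\eta_1\le1/2$. Let $N\in\mathbb N\cup\{\infty\}$ satisfy $S_N<\infty$. With probability at least $1-\delta$, for all finite $T\le N$,*
$$4D_{T+1}+\tau_T\Delta(\bar w_T)\le8R^2+136\,L\,\big(A\eta_1R^2+G^2S_N\big).$$

**Remark 1.** For $N=\infty$, the hypotheses are those of Theorems 3 and 4 of [11]. Their factors $\log(T/\delta)$ and $\log^{3/2}(T/\delta)$ both become $\log(1/\delta)$, and one event serves all $T$.

Scaling the step sizes with the confidence level reduces the leading factor to $\sqrt L$.

**Corollary 4.** *Let $\beta>1$ and $\eta_t=\min\{(2AL)^{-1},\,RG^{-1}(Lt\log^\beta(et))^{-1/2}\}$. With probability at least $1-\delta$, for all $T$,*
$$\Delta(\bar w_T)\le C_\beta\Big(\frac{AR^2L}T+RG\sqrt{\frac{L\log^\beta(eT)}T}\Big),$$
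*where $C_\beta$ depends only on $\beta$.*

Section 4 shows that SCMD cannot avoid the remaining logarithm of $T$. The dual stabilization of Fang, Harvey, Portella and Friedlander [4] does avoid it under our assumptions.

**Theorem 5.** *In (2.1), take $\eta_t=\min\{(32AL)^{-1},\,RG^{-1}(Lt)^{-1/2}\}$ and $\gamma_t=\eta_t/\eta_{t+1}-1$. For each $T$, with probability at least $1-\delta$,*
$$\Delta\Big(\frac1T\sum_{t\le T}w_t\Big)\le540\Big(\frac{AR^2L}T+RG\sqrt{\frac LT}\Big).$$

### 3.2 Strongly Convex Objectives

Theorem 8 of [11] contains logarithms of $T$ in both its bound and its step sizes. Neither is needed.

**Theorem 6.** *Let $\sigma>0$, $t_0\ge2048AL/\sigma$ and $\eta_t=32/(\sigma(t+t_0))$. Let $\tilde w_T$ be the average of $w_1,\dots,w_T$ with weights proportional to $t+t_0$. For each $T$, with probability at least $1-\delta$,*
$$\Delta(\tilde w_T)\le\frac{4096\,G^2L}{\sigma T}+\frac{\sigma(t_0+1)^2R^2}{T(T+t_0)} .$$

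## 4 Attainable Error Bounds

Let $\mathcal F(A,G,R)$ be the class of problems satisfying Assumption 1 and (3.1) with some constants $(A',B)$ in place of $(A,B)$, where $A'\le A$. Call a problem *Euclidean* if $\Psi=\frac12\|\cdot\|_2^2$ and $r=0$, so that SCMD is SGD.

An *output rule* $\hat w_T$ is any measurable function of $(f(w_t,z_t),f'(w_t,z_t))_{t\le T}$. On Euclidean problems, this includes the last iterate, averages with data-dependent weights, and points outside the span of the iterates.

For a non-increasing positive sequence $\varepsilon=(\varepsilon_T)$, indexed by the integers $T\ge L$, define
$$\Gamma(\varepsilon)=AR^2L\,\sup_{T\ge L}\frac1{T\varepsilon_T}+RG\Big(L\sum_{T\ge L}\frac1{(T\varepsilon_T)^2}\Big)^{1/2}.$$

**Theorem 7.** *There is an absolute constant $C$ for which the following hold.*

*(a) Suppose $\Gamma(\varepsilon)\le1/500$, and take $\eta_t=16R^2\sup_{T\ge\max\{t,L\}}(T\varepsilon_T)^{-1}$. On every problem in $\mathcal F(A,G,R)$,*
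$$\Pr\{\Delta(\bar w_T)\le\varepsilon_T\text{ for all }T\ge L\}\ge1-\delta .$$

*(b) Suppose that some positive step size sequence and some output rules satisfy*
$$\Pr\{\Delta(\hat w_T)\le\varepsilon_T\}\ge1-\delta$$
*for each $T\ge L$ and each Euclidean problem in $\mathcal F(A,G,R)$ on $\mathbb R^5$. Then $\Gamma(\varepsilon)\le C$.*

Part (b) allows non-monotone step sizes and arbitrary outputs, and asks for success at one time only. By part (a), these freedoms together gain at most a constant factor.

**Corollary 8.** *(a) No step size sequence and output rules achieve the bound of Corollary 4 with $\beta=1$, whatever the constant.*

*(b) Let $A=0$ and $N\ge4L$. The least $h$ for which SCMD can guarantee error $hRG/\sqrt T$ with confidence $1-\delta$ at every $T\in[L,N]$ is, up to absolute constants,*
$$\sqrt{\log(1/\delta)\,\log(N/L)} .$$

The next result treats each step size sequence separately and uses no noise.

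**Theorem 9.** *Suppose $\eta_t\le R/G$ for all $t$. For each $T$ and each output rule, there is a noise-free Euclidean problem in $\mathcal F(0,G,R)$ on $\mathbb R^{T+2}$ with*
$$\Delta(\hat w_T)\ge\frac1{144}\min\Big\{RG,\ \min_{t\le T}\frac{R^2+G^2S_t}{\tau_t}\Big\}.$$

**Remark 2.** For $A=0$, fixed $\delta$ and non-increasing step sizes, this matches Theorem 3, since one may output $w_1$ or the best prescribed $\bar w_t$. For $\eta_t=R/(G\sqrt t)$, every output rule has worst-case error $\Omega(RG\log T/\sqrt T)$. All observed subgradients in the construction have norm $\sqrt2G/3$. The same order is therefore a lower bound for the AdaGrad-Norm step sizes $R(G^2+\sum_{s\le t}\|f'(w_s,z_s)\|^2)^{-1/2}$.

The constants in [11] may depend on the problem. Even then, $\beta=1$ is impossible in Hilbert space.

**Corollary 10.** *Suppose $\sum_T(T\varepsilon_T)^{-2}=\infty$. For every bounded step size sequence and all output rules, there is a single noise-free Lipschitz Euclidean problem on $\ell^2$, having a minimizer, with $\limsup_T\Delta(\hat w_T)/\varepsilon_T=\infty$.*

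## 5 Related Work and Discussions

### 5.1 Convex Objectives

From [11] we take the one-step inequality, a deterministic bound on the growth of the iterates, and the idea of offsetting a conditional variance against the optimization error. Bounds without bounded subgradients were developed further in [1, 10, 20], with logarithmic factors in the number of iterations.

Absorbing a distance-dependent variance into the recursion for that distance is an idea found in [2, 6, 13]. In particular, Liu et al. [13] obtain mirror descent bounds of the form of Theorem 3 under uniformly sub-Gaussian noise. Liu and Zhou [14] treat composite objectives and the last iterate under such noise. That hypothesis fails for least squares on an unbounded domain.

Galli, Parletta and Paudice [5] obtain a rate of the form in Theorem 5 for SGD on smooth losses, with a constant step size tuned to the horizon. They allow sub-Gaussian gradients at the minimizer, whereas ours are bounded there. Our upper bounds need neither smoothness nor the horizon, and they cover mirror maps and regularizers.

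### 5.2 Strongly Convex Objectives

The order $\log(1/\delta)/T$ is known, and optimal, for weighted averages of SGD with bounded subgradients [7]. Theorem 6 extends it to Assumption 1.

### 5.3 Lower Bounds

For the last iterate, standard step sizes lose a logarithm [6]. A known horizon removes this loss [8, 21], while an unknown horizon forces some loss [9].

The closest work to Theorem 7 is that of Li, Chen and Wang [12], on the exact frontier of time-uniform rates for SGD with smooth objectives and sub-Gaussian noise. We claim no priority for asking for such a frontier or for describing it by a series. Theorem 7 concerns arbitrary output rules, needs only fixed-time guarantees in its converse, and gives the joint dependence on $A,G,R$ and $\delta$.

Orabona and Pál [19] showed that mirror descent with varying step sizes can have linear regret against an adversary on an unbounded domain. Dual averaging [18] and stabilization [4] avoid this failure. Theorem 5 and Corollary 8 give a sharp separation for independent examples.

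Hiding a sign in an unexplored coordinate is a standard device in oracle complexity [17]. The use of a new orthogonal direction at each step in Theorem 9 follows the last-iterate constructions of [6, 21]. Our use of harmonic measure is related to the classical walk on spheres [16].

## 6 Conclusions

For convex objectives under the assumptions of [11], the high-probability rates attainable by SCMD are characterized by $\Gamma$. The usual weighted average attains all of them up to a constant factor. We have not optimized the constants. The converse uses non-smooth losses and does not cover general data-dependent step sizes. We have not revisited the multi-pass generalization bounds of [11].

# Supplementary Material

## A Technical Lemmas

We use the following classical facts.

**Lemma A.1.**

*(a) (Ville.) A non-negative supermartingale started at $x$ reaches the level $y>0$ with probability at most $x/y$.*

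*(b) (Hardy.) For $x_t\ge0$, we have $\sum_T(T^{-1}\sum_{t\le T}x_t)^2\le4\sum_tx_t^2$.*

*(c) Convolutions of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ [15, Section 5].*

*(d) Let $z$ be uniform on the unit sphere of $\mathbb R^3$. Its first coordinate $z^{(1)}$ is uniform on $[-1,1]$. For $\|d\|<1$, the Poisson kernel $\pi_d(z)=(1-\|d\|^2)/\|z-d\|^3$ has mean one, and*
$$\mathbb E\,\frac{\pi_d(z)}{\|v+\eta(z-d)\|}\le\frac1{\|v\|}\qquad(v\ne0,\ \eta>0).$$

*(e) If probability measures $P,Q$ and an event $E$ satisfy $Q(E)\ge0.95$, then*
$$0.95\log(1/P(E))\le\mathrm{KL}(Q\|P)+0.2 .$$

The inequality in (d) says that the superharmonic function $x\mapsto\|v+\eta(x-d)\|^{-1}$ dominates its Poisson integral at $x=d$. Part (e) is the data processing inequality, since the binary entropy of $0.95$ is below $0.2$. We also use $\sum_{T\ge x}T^{-2}\le2/x$ for $x>0$.

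## B Proofs for Lemma 1 and Lemma 2

Write $f_t'=f'(w_t,z_t)$ and $g_t=f(\cdot,z_t)+r$. Convexity gives
$$Z_t\ge g_t(w_t)-g_t(w^*)\ge g_t(w_t)-M\ge-M.\tag{B.1}$$
Hence Assumption 1 and (3.1) imply
$$\big(\|f_t'\|_*+\|r'(w_t)\|_*\big)^2\le2(Ag_t(w_t)+2B)\le2(AZ_t+G^2).\tag{B.2}$$

*Proof of Lemma 1.* For some subgradient $r'(w_{t+1})$, optimality in (2.1) gives
$$\eta_t\big(f_t'+r'(w_{t+1})\big)+\nabla\Psi(w_{t+1})-\nabla\Psi(w_t)+\gamma_t\big(\nabla\Psi(w_{t+1})-\nabla\Psi(0)\big)=0 .$$
Pair this with $w^*-w_{t+1}$. Use Assumption 2 for $r$, and for $x=w_t$ and $x=0$ use the identity
$$\langle w^*-w_{t+1},\nabla\Psi(w_{t+1})-\nabla\Psi(x)\rangle=D_\Psi(w^*,x)-D_{t+1}-D_\Psi(w_{t+1},x).$$
This bounds $(1+\gamma_t+\sigma_r\eta_t)D_{t+1}$ by
$$D_t+\gamma_tD_1-\eta_tZ_t+\eta_t\big[\langle w_t-w_{t+1},f'_t\rangle+r(w_t)-r(w_{t+1})\big]-\tfrac12\|w_{t+1}-w_t\|^2 .$$
By convexity of $r$ and Young's inequality, the last two terms total at most $\frac12\eta_t^2(\|f_t'\|_*+\|r'(w_t)\|_*)^2$. Now apply (B.2). ∎

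*Proof of Lemma 2.* Condition on the past, omit the index $t$, and put $c=2G\sqrt D$.

The function $g_t$ has a subgradient at $w^*$ of norm at most $\sqrt2G$, and $\|w_t-w^*\|\le\sqrt{2D}$. Thus (B.1) gives $Z\ge-c$.

If $Z\ge0$, then $Z\le\langle w_t-w^*,f_t'+r'(w_t)\rangle$ and (B.2) give $Z^2\le4ADZ+c^2$. If $Z<0$, then $Z^2\le c^2$ and $4ADZ\ge-4ADM\ge-c^2$. In both cases,
$$Z^2\le4ADZ+2c^2,\qquad -c\le Z\le4AD+c .$$

We claim that, whenever $s\ge0$ and $8sAD\le1$,
$$\mathbb E_{z_t}[e^{-sZ}]\le\exp(-s\mu/2+2s^2c^2).\tag{B.3}$$
If $sc\le1$, use $e^{-x}\le1-x+x^2$ for $x\ge-1$. Since $\mu\ge0$, the left side is at most
$$1-s\mu+s^2(4AD\mu+2c^2)\le1-s\mu/2+2s^2c^2.$$
If $sc>1$, then $s\mu/2\le1/4+sc/2\le sc$, and so $-sZ\le sc\le-s\mu/2+2s^2c^2$. This proves (B.3).

Put $s_t=\lambda p_t\mathbb I\{8\lambda Ap_tD_t\le1\}$, which is predictable. By (B.3),
$$\exp\sum_{t\le n}\big[s_t(\mu_t/2-Z_t)-8s_t^2G^2D_t\big]$$
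is a supermartingale started at one. Lemma A.1(a) completes the proof. ∎

## C Proofs for General Convex Objectives

*Proof of Theorem 3.* Let $V=A\eta_1R^2+G^2S_N$, $\lambda=1/(16V)$ and $p_t=\eta_t(1-A\eta_t)\in[\eta_t/2,\eta_t]$.

Lemma 1 and (B.1) give $D_t\le R^2+M\tau_{t-1}+G^2S_{t-1}$. Monotonicity gives $\eta_t\tau_{t-1}\le S_{t-1}$. Therefore, for $t\le N$,
$$A\eta_tD_t\le A\eta_1R^2+\tfrac32G^2S_N\le2V .$$
The condition of Lemma 2 thus always holds. Sum Lemma 1 and apply Lemma 2. Since $8\lambda G^2S_N\le1/2$, with probability at least $1-\delta$ all $T\le N$ satisfy
$$D_{T+1}+\frac14\sum_{t\le T}\eta_t\Delta(w_t)\le R^2+17VL+\frac12\max_{t\le T}D_t .$$
By induction on $T$, the left side is at most $2R^2+34VL$. The claim follows from convexity of $\Delta$. ∎

*Proof of Corollary 4.* Here $A\eta_1L\le1/2$ and $G^2S_\infty L\le R^2\sum_t(t\log^\beta(et))^{-1}<\infty$. Apply Theorem 3 and $\tau_T\ge T\eta_T$. ∎

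*Proof of Theorem 5.* Fix $T$. Put $U=R^2/\eta_{T+1}+16G^2\tau_TL$, $\lambda=L/U$ and $p_t=1-A\eta_t\in[1/2,1]$. Divide Lemma 1 by $\eta_t$ and sum. For $n\le T$,
$$\frac{D_{n+1}}{\eta_{n+1}}\le\frac{D_1}{\eta_{n+1}}+G^2\tau_n-\sum_{t\le n}p_tZ_t\le U-\sum_{t\le n}p_tZ_t .$$

On the event of Lemma 2, we show by induction that $D_t\le4U\eta_t$. This is true for $t=1$. If it holds for $t\le n$, then $8\lambda Ap_tD_t\le32AL\eta_t\le1$ for these $t$. Hence
$$\frac{D_{n+1}}{\eta_{n+1}}+\frac14\sum_{t\le n}\Delta(w_t)\le U+32\lambda G^2\tau_TU+U\le4U .$$
This closes the induction. Taking $n=T$ bounds the error of the average by $16U/T$. Finally, the choice of step sizes gives $U\le32AR^2L+(32+\sqrt2)RG\sqrt{LT}$. ∎

*Proof of Theorem 7(a).* Put $x_T=1/(T\varepsilon_T)$. Since $\varepsilon$ is non-increasing, $x_k\ge x_T/2$ for $T\le k<2T$. Hence $x_T^2\le8\sum_{k\ge T}x_k^2/k$, and
$$S_\infty\le2048R^4\sum_{t\ge1}\ \sum_{k\ge\max\{t,L\}}\frac{x_k^2}k=2048R^4\sum_{k\ge L}x_k^2 .$$
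Thus $G^2S_\infty L\le2048R^2\Gamma^2$ and $A\eta_1L\le16\Gamma$. The step sizes are non-increasing, so Theorem 3 applies. For $\Gamma\le1/500$, its right side is at most $16R^2$. It remains to note that $\tau_T\ge T\eta_T\ge16R^2/\varepsilon_T$. ∎

## D Proofs for Strongly Convex Objectives

*Proof of Theorem 6.* Write $k_t=t+t_0$ and put
$$U=2k_1^2R^2+8192G^2k_TL/\sigma^2,\qquad\lambda=L/U,\qquad p_t=k_t^2\eta_t(1-A\eta_t).$$
Then $16k_t/\sigma\le p_t\le32k_t/\sigma$, and $8\lambda G^2p_t^2\le k_t$ for $t\le T$.

On the event of Lemma 2, we show by induction that $k_t^2D_t\le8U$. This is true for $t=1$. Suppose it holds for $t\le n$, where $n\le T$. Then $8\lambda Ap_tD_t\le64AL\eta_t\le1$ for these $t$. Multiply Lemma 1 by $k_t^2$, sum, and apply Lemma 2 to get
$$\sum_{t\le n}\Big[\Big(k_t^2+\frac{32k_t\sigma_r}\sigma\Big)D_{t+1}-\Big(k_t^2+k_t-\frac{8k_t\sigma_F}\sigma\Big)D_t+\frac{8k_t}\sigma\Delta(w_t)\Big]\le\frac{1024G^2n}{\sigma^2}+U .$$
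For $2\le t\le n$, we have $32k_{t-1}\ge8k_t$, so the total coefficient of $D_t$ is at least $-3k_t+8k_t\ge0$. The coefficient of $D_1$ is at least $-2k_1^2$. Therefore
$$k_n^2D_{n+1}+\frac8\sigma\sum_{t\le n}k_t\Delta(w_t)\le2U .$$
Since $k_{n+1}\le2k_n$, the induction closes. Take $n=T$, and use convexity and $\sum_{t\le T}k_t\ge Tk_T/2$. ∎

## E Proofs for Lower Bounds

All norms in this section are Euclidean. By translation, we may start SGD at any point.

Replacing $f(w,z)$ by $\alpha\gamma f(w/\gamma,z)$ multiplies $G$ by $\alpha$, $R$ by $\gamma$, and errors by $\alpha\gamma$. The trajectories correspond once the step sizes are multiplied by $\gamma/\alpha$. For the Lipschitz constructions, we may therefore assume $R=2$ and $G=3$. Any non-negative $2$-Lipschitz loss with a minimizer of $\phi$ within distance $2$ of the start belongs to $\mathcal F(0,3,2)$.

### E.1 Hiding a Sign

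The following lemma reduces arbitrary output rules to the best iterate.

**Lemma E.1.** *Consider a loss $H(x)+J(x,z)$, with both terms convex and non-negative. Suppose that $H(x^*)=0$ and that $x^*$ minimizes $\mathbb EJ(\cdot,z)$. Let $\epsilon>0$, and let $E$ be the event that the SGD iterates satisfy $H(x_t)\ge2\epsilon$ for all $t\le T$. Add a coordinate $b$, started at zero, and define*
$$f_s((x,b),z)=\max\{H(x),\epsilon-sb\}+J(x,z),\qquad s=\pm1 .$$
*For every output rule, one of these two problems has $\Pr\{\Delta(\hat w_T)\ge\epsilon\}\ge\Pr(E)/2$.*

*Proof.* The point $(x^*,s\epsilon)$ is a minimizer, and $\Delta(x,b)\ge\epsilon-sb$. Where $H(x)>\epsilon-sb$, use the original subgradient with zero $b$-component. On $E$, induction shows that $b_t=0$ and that the first $T$ observations do not depend on $s$. The output $(\hat x,\hat b)$ is then the same for both signs, and at least one sign has $s\hat b\le0$. ∎

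### E.2 Proof of the Converse

For $m>0$, define
$$Y(m)=1+\frac L{20}\sum_{k\ge L}\Big(\frac{\min\{\tau_k,m\}}k\Big)^2 .$$
We will show that, with probability larger than $2\delta$, noise moves the iterate a distance of order $\sqrt{Y(m)}$ by the time the step sizes sum to $m$. A return then needs both enough total step size and enough examples.

**Proposition E.2.** *Let $\kappa=10^{-6}$, $m\ge1$ and $\epsilon=\kappa^2/(4m)$. Suppose that $\Pr\{\Delta(\hat w_T)\ge\epsilon\}\le\delta$ on every Euclidean problem in $\mathcal F(0,3,2)$ on $\mathbb R^5$. Then*
$$\tau_T\ge mY(m)\qquad\text{and}\qquad T\ge Lm^2Y(m).$$

*Proof.* Let $n$ be the first index with $\tau_n\ge m$, possibly infinite.

If $n\ge T$, take $H(a)=\max\{4\epsilon a,0\}$, $J=0$ and $a_1=1$. Then $a_t\ge1-4\epsilon m\ge1/2$ for $t\le T$, and Lemma E.1 contradicts the hypothesis. So $n<T$. Suppose that one of the two conclusions fails.

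*Step 1: choice of a bias.* We choose $u_1,\dots,u_n\in[0,1]$ with $\sum u_t^2\le L/2$ such that $K=\sum_{t\le n}\eta_tu_t$ satisfies
$$\eta_n\le2K,\qquad Y(m)\le(1+K)^2.\tag{E.1}$$

If $n\le L/2$, take $u_t=1$. Then $K=\tau_n\ge m$, and (E.1) follows.

Otherwise take $u_t=\min\{1,\eta_t/\gamma\}$, with $\gamma>0$ chosen so that $\sum u_t^2=L/2$. Put $\beta_t=\eta_t\mathbb I\{t\le n,\ \eta_t<\gamma\}$. Then
$$K\ge\sum_{t\le n}(\eta_t-\beta_t),\qquad K\ge\frac{\gamma L}2,\qquad K\ge\frac1\gamma\sum_t\beta_t^2 .$$
The first two inequalities give $\eta_n\le2K$. The last two give $\sum\beta_t^2\le2K^2/L$. Moreover, $\min\{\tau_k,m\}\le K+\sum_{t\le k}\beta_t$. By Hardy's inequality, the series defining $Y(m)$ is at most $4K^2/L+16K^2/L$. This proves (E.1).

*Step 2: the problem.* Set $\rho=\kappa(1+K)$ and $\theta=2\epsilon/\rho\le\kappa/2$. For $(a,v)\in\mathbb R\times\mathbb R^3$ and $z$ uniform on the unit sphere, let
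$$H(a,v)=\max\{4\epsilon a,\theta\|v\|\},\qquad J((a,v),z)=\max\{0,\,2+2\tau_T-\langle z,v\rangle\}.$$
The origin is a zero of $H$, and it minimizes $\mathbb EJ$ by Jensen's inequality. Start at $a_1=1$ and $v_1=(1,0,0)$. The two problems of Lemma E.1 then lie in $\mathcal F(0,3,2)$ on $\mathbb R^5$.

For $t\le T$ we have $\|v_t\|\le1+2\tau_T$, so the maximum in $J$ is attained by its second entry. Hence
$$v_{t+1}=v_t+\eta_t(z_t-d_t),$$
where $d_t$ is predictable and $\|d_t\|\le\theta$.

For $t\le n$, we again have $a_t\ge1/2$, so $H(a_t,v_t)\ge2\epsilon$. The event $E$ of Lemma E.1 therefore occurs if $\|v_t\|\ge\rho$ for $n<t\le T$.

Let $P$ be the law of the examples. We construct a law $Q$ with $Q(E)\ge0.95$ and $\mathrm{KL}(Q\|P)\le L/4$. We use the chain rule for relative entropy, bounding each conditional term by the corresponding $\chi^2$-divergence.

*Step 3: moving away.* Under $Q$, let $z_1,\dots,z_n$ be independent with densities $1+u_tz^{(1)}$ relative to the uniform law. This contributes at most $\sum u_t^2/3\le L/6$ to the relative entropy.

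By Lemma A.1(c,d), the variable $X=1+\sum_{t\le n}\eta_tz_t^{(1)}$ has a log-concave density and mean $\bar x=1+K/3$. Let $s^2$ be its variance. The density bound and Chebyshev's inequality give
$$Q\Big\{|X|\le\frac{\bar x}{1200}\Big\}\le\min\Big\{\frac{\bar x}{600s},\frac{4s^2}{\bar x^2}\Big\}\le\Big(\frac4{600^2}\Big)^{1/3}<0.025 .$$
We have $\bar x/1200\ge102\rho$. By (E.1), the accumulated drift is at most
$$\theta\tau_n\le\theta m+\theta\eta_n\le\frac{\kappa^2}{2\rho}+\kappa K\le2\rho .$$
Thus $\|v_{n+1}\|\ge100\rho$ with $Q$-probability at least $0.975$.

*Step 4: staying away.* The return probabilities below are conditional on a past with $\|v_{n+1}\|\ge100\rho$.

Suppose first that $\tau_T<mY(m)$. Then (E.1) gives $\theta\tau_T\le\rho/2$. Under $Q$, leave the remaining examples uniform. Consider the walk $\tilde v_t=v_{n+1}+\sum_{n<k<t}\eta_kz_k$. By Lemma A.1(d) with $d=0$, the process $1/\|\tilde v_t\|$ is a supermartingale. The walk therefore enters the ball of radius $2\rho$ with probability at most $0.02$. Otherwise $E$ occurs, because $\|v_t-\tilde v_t\|\le\rho/2$.

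Suppose instead that $T<Lm^2Y(m)$. Then (E.1) gives $T\theta^2\le\kappa^2L/4$. For $n<t\le T$, give $z_t$ the conditional density $\pi_{d_t}$ under $Q$. Since $|\pi_{d_t}-1|\le4\theta$, this contributes at most $16T\theta^2\le L/12$ to the relative entropy. By Lemma A.1(d), $1/\|v_t\|$ is now a $Q$-supermartingale for $t>n$. Hence $v_t$ enters the ball of radius $\rho$ with probability at most $0.01$.

In both cases, $Q(E)\ge0.95$ and $\mathrm{KL}(Q\|P)\le L/4$. Lemma A.1(e) gives
$$\log\frac1{P(E)}\le\frac{L/4+0.2}{0.95}<\frac L2 .$$
Thus $P(E)>\sqrt\delta\ge2\delta$, and Lemma E.1 contradicts the hypothesis. ∎

*Proof of Theorem 7(b).* We first bound the series in $\Gamma$, with $R=2$ and $G=3$. Put $m_T=\kappa^2/(8\varepsilon_T)$. It suffices to show that $\sum(m_T/T)^2\le98/L$ over any finite set of indices $T\ge L$.

Indices with $m_T<1$ contribute at most $2/L$. Divide the others into groups according to the integer $i\ge0$ with $2^i\le Y(m_T)<2^{i+1}$. In group $i$, Proposition E.2 with $\epsilon=2\varepsilon_T$ gives
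$$m_T\le2^{-i}\tau_T,\qquad T\ge2^iLm_T^2.\tag{E.2}$$
Let $M_i$ be the largest $m_T$ in this group.

Indices with $m_T\le2^{-i}M_i$ satisfy $m_T\le2^{-i}\min\{\tau_T,M_i\}$. They contribute at most
$$4^{-i}\cdot20\,Y(M_i)/L\le40\cdot2^{-i}/L .$$

The other values of $m_T$ in the group lie in $i$ intervals of the form $(\nu/2,\nu]$. By (E.2), each interval contributes at most
$$\nu^2\sum_{T\ge2^iL\nu^2/4}T^{-2}\le8\cdot2^{-i}/L .$$

The total is at most $L^{-1}\big(2+\sum_{i\ge0}(40+8i)2^{-i}\big)=98/L$.

We now bound the supremum in $\Gamma$, for the original parameters and $A>0$. Fix $T\ge L$. Let $z$ be Bernoulli with mean $q=L/(8T)$, and take
$$f_s(w,z)=\frac A4\,z\,(w^{(1)}-sR)^2,\qquad s=\pm1 .$$
These problems lie in $\mathcal F(A,G,R)$, with $B=M=0$. With probability $(1-q)^T\ge e^{-L/4}>2\delta$, all observations vanish. The resulting output has $s\hat w_T^{(1)}\le0$ for one sign, and its error is then at least $qAR^2/4$. Therefore $\varepsilon_T\ge AR^2L/(32T)$. ∎

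*Proof of Corollary 8.* Part (a) follows from Theorem 7(b), since $\sum_T1/(T\log(eT))=\infty$.

For (b), take $\varepsilon_T=hRG/\sqrt{\min\{T,N\}}$. A guarantee on $[L,N]$ extends to this sequence by reusing $\hat w_N$ at later times. Since $\Gamma(\varepsilon)^2$ is of order $L\log(N/L)/h^2$, both directions follow from Theorem 7. ∎

### E.3 Noise-Free Problems

Write $\omega_T=\min\{1,\min_{t\le T}(1+S_t)/\tau_t\}$.

*Proof of Theorem 9.* Take $R=2$ and $G=3$, so that $\eta_t\le1$. The minimum in the theorem is at most $9\omega_T$. It suffices to prove the lower bound $\omega_T/16$. Let $\ell=\omega_T/4$, and let $e_0,\dots,e_T$ be orthonormal.

Start from $v_1=e_0$ and $\lambda_1=\ell$. Write $y_t=\|v_t\|^2$, $h_t=\lambda_ty_t$ and $q_t=1-\lambda_t\eta_t$, and define
$$\xi_t=\lambda_tv_t+\sqrt{2-\lambda_th_t}\;e_t,\qquad v_{t+1}=v_t-\eta_t\xi_t,\qquad\lambda_{t+1}=\min\Big\{\frac{\lambda_t}{q_t},\frac\ell{y_{t+1}}\Big\}.$$
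Note that $v_t$ lies in the span of $e_0,\dots,e_{t-1}$.

We check by induction that $0<h_t\le\ell$ and $y_t\ge1/2$. These bounds imply $\lambda_t\le1/2$, $q_t\ge1/2$ and $2-\lambda_th_t\ge1$, so the next step is defined. They also give
$$y_{t+1}\ge q_t^2y_t+\eta_t^2\ge y_t-2\ell\eta_t+\eta_t^2 .$$
Summing, and using $4\ell\tau_t\le1+S_t$, we obtain
$$y_{t+1}\ge1+S_t-2\ell\tau_t\ge\max\{1/2,\,2\ell\tau_t\}.\tag{E.3}$$
This closes the induction. We also have $\|\xi_t\|^2=2$, and the definition of $\lambda_{t+1}$ gives
$$\lambda_{t+1}q_t\le\lambda_t,\qquad h_{t+1}\ge q_th_t.\tag{E.4}$$

Let $H(v)=\max\{0,\langle\xi_1,v\rangle,\dots,\langle\xi_T,v\rangle\}$. We have $\langle\xi_t,v_t\rangle=h_t$. By (E.4),
$$\langle\xi_s,v_t\rangle=\lambda_sq_{s-1}\cdots q_t\,y_t\le h_t\quad(s>t),\qquad\langle\xi_s,v_t\rangle\le q_{t-1}\cdots q_s\,h_s\le h_t\quad(s<t).$$
Thus $H(v_t)=h_t$ and $\xi_t\in\partial H(v_t)$. The points $v_t$ are distinct, so we may select these subgradients. Then $(v_t)$ is the SGD trajectory.

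It remains to show that $h_t\ge\ell/2$. Let $s\le t$ be the last index with $h_s=\ell$, and suppose $s<t$. For $s\le k<t$, we have $\lambda_{k+1}=\lambda_k/q_k$, that is, $1/\lambda_{k+1}=1/\lambda_k-\eta_k$. In particular, $\lambda_s\le\lambda_t\le\ell/y_t$. Hence (E.3) and (E.4) give
$$h_t\ge\ell\,q_s\cdots q_{t-1}=\ell\,\frac{\lambda_s}{\lambda_t}=\ell\Big(1-\lambda_s\sum_{k=s}^{t-1}\eta_k\Big)\ge\ell\Big(1-\frac{\ell\tau_{t-1}}{y_t}\Big)\ge\frac\ell2 .$$
Apply Lemma E.1 with $J=0$, $x^*=0$ and $\epsilon=\ell/4=\omega_T/16$. ∎

*Proof of Corollary 10.* We have
$$\frac1{\omega_T}\le1+\sum_{t\le T}\frac{\eta_t}{1+S_t},\qquad\sum_t\frac{\eta_t^2}{(1+S_t)^2}\le1 .$$
Hardy's inequality gives $\sum_T(T\omega_T)^{-2}<\infty$. Hence there are times $T_1<T_2<\cdots$ with $\omega_{T_k}\ge8^k\varepsilon_{T_k}$.

For each $k$, take the pair of problems constructed for Theorem 9 with horizon $T_k$, $G_k=2^{-k}$ and $R_k=2^{-k}\sup_t\eta_t$. Denote its sign by $s_k$. Place these problems on orthogonal blocks of $\ell^2$ and add their losses. The sum is non-negative and Lipschitz, and it vanishes at a point of $\ell^2$. SGD acts separately on the blocks.

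Draw the signs independently and uniformly. The output $\hat w_{T_k}$ does not depend on $s_k$. With probability at least $1/2$, block $k$ therefore contributes an error of at least
$$c\,4^{-k}\omega_{T_k}\ge c\,2^k\varepsilon_{T_k},$$
where $c>0$ depends only on $\sup_t\eta_t$. By the reverse Fatou lemma, this happens for infinitely many $k$ with probability at least $1/2$. Any such sign sequence gives the required problem. ∎
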